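# Volume regularity of spectral clusters: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bolla's theorem that clustering the vertices of an edge-weighted graph by the structural eigenvectors of its normalized modularity matrix produces volume regular cluster pairs. The proof uses one eigenvector expansion and the Cauchy–Schwarz inequality. It yields the regularity constant $\sqrt{s^2+\varepsilon^2}$ in place of $\mathcal O(\sqrt{2k}\,s+\varepsilon)$, where $s^2$ is the $k$-variance of the vertex representatives and $\varepsilon$ bounds the non-structural eigenvalues. No condition on the degrees or on the cluster sizes is needed. An example shows that the estimate is best possible up to an absolute factor.

## 1 Introduction

Our aim is to simplify the proof of the main theorem of Bolla [3, Theorem 3], which explains why spectral clustering finds homogeneous cuts. Suppose that all but $k-1$ eigenvalues of the normalized modularity matrix are at most $\varepsilon$ in absolute value. Represent the vertices by the eigenvectors of these $k-1$ structural eigenvalues, and split them into $k$ clusters of minimum weighted $k$-variance $s^2$. The theorem says that the clusters and their pairs are $\mathcal O(\sqrt{2k}\,s+\varepsilon)$-volume regular, provided that the degrees have the same order and each cluster contains a fixed positive fraction of the vertices.

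The proof in [3] first invokes an earlier result to replace the structural eigenvectors by a nearby orthonormal system adapted to the partition. From this system it builds a rank $k$ approximation of the graph and bounds the error through the angles between corresponding vectors. It then passes from the spectral norm to the cut norm, which is where the balancing conditions enter. Finally, it exchanges the approximate densities for the true ones. The version for contingency tables [4], and the later account in [6], keep both the factor $\sqrt{2k}$ and the balancing conditions.

In Theorem 2 we avoid all of these steps. We observe that the transition matrix of the graph multiplies the norm of a vector by at most $\sqrt{s^2+\varepsilon^2}$ whenever that vector has mean zero on every cluster. The deviation to be estimated is a sum of two inner products involving such vectors.

The ingredients have precedents. Centering indicator vectors is the usual way to prove the Expander Mixing Lemma, see [8]. Crawford, Marchette, Maxwell and Mendelson [7] center them cell by cell to obtain a mixing lemma for exactly equitable partitions, where the step vectors form an invariant subspace. For $k=2$, Bolla [2, proof of Theorem 1] splits the structural eigenvector into a step part and a residual of norm $s$, although the auxiliary orthonormal system is still used there. Our point is that the residuals alone suffice, for every $k$.

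The arXiv version of [2, Theorem 2] also states the constant $2(\sqrt2\,s+\varepsilon)$ without balancing conditions. The argument given there omits two dimension factors, one in summing over the eigenvectors and one in comparing the cut and spectral norms. Both are supplied in [3]. Theorem 2 proves that stronger statement too.

Sections 2 and 3 contain the whole proof. Section 4 gives two by-products and the example. The testability results of [3] are a separate matter and are not treated here.

## 2 Preliminaries

Let $G=(V,\mathbf W)$ be an edge-weighted graph on $V=\{1,\dots,n\}$. Thus $\mathbf W=(w_{ij})$ is symmetric and non-negative, with zero diagonal. We assume that the *generalized degrees* $d_i=\sum_j w_{ij}$ are positive, as they are in a connected graph, and put $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$. For $X,Y\subseteq V$, write
$$
\operatorname{Vol}(X)=\sum_{i\in X}d_i,\qquad w(X,Y)=\sum_{i\in X}\sum_{j\in Y}w_{ij},
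$$
and let $\mathbf 1_X$ be the indicator vector of $X$. The weights are scaled so that $\operatorname{Vol}(V)=1$.

With $\sqrt{\mathbf d}=(\sqrt{d_1},\dots,\sqrt{d_n})^T$, the *normalized modularity matrix* is
$$
\mathbf M_D=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}-\sqrt{\mathbf d}\sqrt{\mathbf d}^{\,T}.
$$
It is symmetric and annihilates $\sqrt{\mathbf d}$. We order its eigenvalues so that $|\mu_1|\ge\dots\ge|\mu_n|=0$, and take corresponding orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$ with $\mathbf u_n=\sqrt{\mathbf d}$.

Put $\mathbf x_i=\mathbf D^{-1/2}\mathbf u_i$. The *vertex representatives* $\mathbf r_1,\dots,\mathbf r_n$ are the rows of the matrix $\mathbf X^*=(\mathbf x_1,\dots,\mathbf x_{k-1})$. Their *$k$-variance* in a partition $P_k=(V_1,\dots,V_k)$ of $V$ into non-empty clusters is
$$
S_k^2(\mathbf X^*,P_k)=\sum_{a=1}^k\sum_{j\in V_a}d_j\,|\mathbf r_j-\mathbf c_a|^2,\qquad
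\mathbf c_a=\frac1{\operatorname{Vol}(V_a)}\sum_{j\in V_a}d_j\mathbf r_j, \tag{1}
$$
where $|\cdot|$ is the Euclidean length.

From now on, inner products and norms on $\mathbb R^n$ are weighted by the degrees:
$$
\langle\mathbf f,\mathbf g\rangle=\sum_{j=1}^n d_jf_jg_j,\qquad \|\mathbf f\|^2=\langle\mathbf f,\mathbf f\rangle .
$$
Let $\mathbf T=\mathbf D^{-1}\mathbf W$ be the transition matrix. Three facts follow directly from the definitions.

**(a)** We have $\langle\mathbf T\mathbf f,\mathbf g\rangle=\langle\mathbf f,\mathbf T\mathbf g\rangle=\mathbf f^T\mathbf W\mathbf g$. In particular, $\langle\mathbf T\mathbf 1_X,\mathbf 1_Y\rangle=w(X,Y)$. Also, $\|\mathbf 1_X\|^2=\operatorname{Vol}(X)$.

**(b)** The vectors $\mathbf x_1,\dots,\mathbf x_{n-1}$ and $\mathbf x_n=\mathbf 1_V$ form an orthonormal basis. For $i<n$ we have $\sqrt{\mathbf d}^{\,T}\mathbf u_i=0$, and hence $\mathbf T\mathbf x_i=\mu_i\mathbf x_i$. Since $\mathbf T$ is stochastic, $|\mu_i|\le1$.

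**(c)** Let $\bar{\mathbf x}_i$ be the step vector whose value on each cluster is the degree-weighted mean of $\mathbf x_i$ over that cluster. Its value on $V_a$ is the $i$th coordinate of $\mathbf c_a$. So summing (1) coordinate by coordinate gives
$$
S_k^2(\mathbf X^*,P_k)=\sum_{i=1}^{k-1}\|\mathbf x_i-\bar{\mathbf x}_i\|^2 .
$$

## 3 Spectral clusters and volume regularity

We use Bolla's variant [2, 3] of a notion due to Alon et al. [1].

**Definition 1.** For non-empty $A,B\subseteq V$, let $\rho(A,B)=\dfrac{w(A,B)}{\operatorname{Vol}(A)\operatorname{Vol}(B)}$. The pair $(A,B)$ is called *$\alpha$-volume regular* if
$$
|w(X,Y)-\rho(A,B)\operatorname{Vol}(X)\operatorname{Vol}(Y)|\le\alpha\sqrt{\operatorname{Vol}(A)\operatorname{Vol}(B)}
$$
whenever $X\subseteq A$ and $Y\subseteq B$.

We allow $A=B$, so that the inter-cluster and intra-cluster estimates become a single statement.

**Theorem 2.** *Let $G$ be an edge-weighted graph with positive degrees and $\operatorname{Vol}(V)=1$. Let $1\le k\le n$ and $\varepsilon\ge|\mu_k|$. Let $P_k=(V_1,\dots,V_k)$ be any $k$-partition of $V$, and put $s=\sqrt{S_k^2(\mathbf X^*,P_k)}$. Then every pair $(V_a,V_b)$, including those with $a=b$, is $\sqrt{s^2+\varepsilon^2}$-volume regular.*

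To obtain Theorem 3 of [3], take for $P_k$ a partition that minimizes (1). Since
$$
\sqrt{s^2+\varepsilon^2}\le\sqrt{2k}\,s+\varepsilon ,
$$
both assertions of that theorem follow, with implied constant $1$. Its hypotheses $d_i=\Theta(1/n)$, $|V_a|\ge Kn$ and $|\mu_{k-1}|>\varepsilon$ are not needed.

**Proof.** Put $\delta=\sqrt{s^2+\varepsilon^2}$. Call a vector $\mathbf h$ *centered* if it is orthogonal to $\mathbf 1_{V_1},\dots,\mathbf 1_{V_k}$. Such a vector is orthogonal to $\mathbf x_n=\mathbf 1_V$ and to every $\bar{\mathbf x}_i$. Therefore, by (b),
$$
\begin{aligned}
\|\mathbf T\mathbf h\|^2=\sum_{i=1}^{n-1}\mu_i^2\langle\mathbf h,\mathbf x_i\rangle^2
&\le\sum_{i=1}^{k-1}\langle\mathbf h,\mathbf x_i-\bar{\mathbf x}_i\rangle^2+\varepsilon^2\sum_{i=k}^{n-1}\langle\mathbf h,\mathbf x_i\rangle^2\\
&\le s^2\|\mathbf h\|^2+\varepsilon^2\|\mathbf h\|^2=\delta^2\|\mathbf h\|^2 .
\end{aligned}\tag{2}
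$$
In the last inequality, the first sum is bounded by Cauchy–Schwarz and (c), and the second by orthonormality.

Now let $X\subseteq V_a$ and $Y\subseteq V_b$, and put $p=\operatorname{Vol}(X)/\operatorname{Vol}(V_a)$ and $q=\operatorname{Vol}(Y)/\operatorname{Vol}(V_b)$. The vectors
$$
\mathbf f=\mathbf 1_X-p\mathbf 1_{V_a},\qquad \mathbf g=\mathbf 1_Y-q\mathbf 1_{V_b}
$$
are centered, with $\|\mathbf f\|^2=p(1-p)\operatorname{Vol}(V_a)$ and $\|\mathbf g\|^2=q(1-q)\operatorname{Vol}(V_b)$. By (a), the deviation in Definition 1 is
$$
\Delta:=w(X,Y)-pq\,w(V_a,V_b)=\langle\mathbf T\mathbf f,\mathbf 1_Y\rangle+p\,\langle\mathbf 1_{V_a},\mathbf T\mathbf g\rangle , \tag{3}
$$
because the terms $\pm p\,w(V_a,Y)$ on the right cancel. Cauchy–Schwarz and (2) give
$$
|\Delta|\le\delta\left(\sqrt{p(1-p)}\,\sqrt q+p\sqrt{q(1-q)}\right)\sqrt{\operatorname{Vol}(V_a)\operatorname{Vol}(V_b)} . \tag{4}
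$$
Each of the two terms in parentheses is at most $1/2$. $\square$

## 4 Multiway discrepancy and accuracy of the estimate

The *multiway discrepancy* of [5] compares $|\Delta|$ with $\sqrt{\operatorname{Vol}(X)\operatorname{Vol}(Y)}$ rather than with $\sqrt{\operatorname{Vol}(V_a)\operatorname{Vol}(V_b)}$. This is more demanding for small subsets, but the same proof covers it.

**Corollary 3.** *In the setting of Theorem 2, for all $X\subseteq V_a$ and $Y\subseteq V_b$,*
$$
|w(X,Y)-\rho(V_a,V_b)\operatorname{Vol}(X)\operatorname{Vol}(Y)|\le\sqrt{2(s^2+\varepsilon^2)}\,\sqrt{\operatorname{Vol}(X)\operatorname{Vol}(Y)} .
$$

**Proof.** The expression in parentheses in (4) is at most $\sqrt{pq}\,(\sqrt{1-p}+\sqrt p)\le\sqrt{2pq}$. $\square$

**Remark 4.** The argument also applies to the contingency tables of [4]. Let $\mathbf C$ be a non-negative rectangular matrix of total sum $1$, with positive row and column sums collected in the diagonal matrices $\mathbf D_r$ and $\mathbf D_c$. Suppose that, apart from the trivial singular value $1$, all but the $k-1$ largest singular values of $\mathbf D_r^{-1/2}\mathbf C\mathbf D_c^{-1/2}$ are at most $\varepsilon$. Let $s_r^2$ and $s_c^2$ be the $k$-variances of the corresponding row and column representatives in given partitions of the rows and columns.

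In (3), replace $\mathbf T\mathbf f$ by $\mathbf D_c^{-1}\mathbf C^T\mathbf f$ and $\mathbf T\mathbf g$ by $\mathbf D_r^{-1}\mathbf C\mathbf g$, and weight the inner products by the respective margins. Expanding in the transformed singular vectors gives (2), with $s_r$ for $\mathbf f$ and $s_c$ for $\mathbf g$. Hence every row–column cluster pair is volume regular with constant
$$
\tfrac12\sqrt{s_r^2+\varepsilon^2}+\tfrac12\sqrt{s_c^2+\varepsilon^2}.
$$

Finally, we show that the order of the estimate in Theorem 2 cannot be improved, even for optimal clusters of equal size in a graph with equal degrees.

**Proposition 5.** *Let $0<s,\varepsilon\le1/5$. For every integer $m\ge1+1/(2\varepsilon)$, there is a connected edge-weighted graph on $n=4m$ vertices with the following properties. All degrees equal $1/n$, $\mu_1=1/2$ and $|\mu_2|=\varepsilon$. The minimum $2$-variance is $s^2$, and it is attained by a unique pair of clusters, each of size $n/2$. This pair is not $\alpha$-volume regular for any $\alpha<(s+\varepsilon)/10$.*

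**Proof.** Divide the vertices into four classes of size $m$, labelled by the sign pairs $(\sigma,\tau)\in\{\pm1\}^2$. Put $c=\sqrt{1-s^2}$, and define
$$
y_i=c\sigma_i+s\tau_i,\qquad z_i=\sigma_i\tau_i,\qquad \kappa_{ij}=1+\tfrac12y_iy_j+\varepsilon z_iz_j .
$$
Since $|y_iy_j|\le1+2cs\le7/5$, we have $0<\kappa_{ij}<2$. Set $w_{ij}=\kappa_{ij}/n^2$ for vertices in different classes, $w_{ij}=\frac m{m-1}\kappa_{ij}/n^2$ for distinct vertices in the same class, and $w_{ii}=0$.

On vectors that are constant on the classes, $\mathbf W$ acts as the matrix $(\kappa_{ij}/n^2)$ does. Hence $d_i=1/n$. The orthonormal vectors $\mathbf 1_V$, $\mathbf y$, $\mathbf z$ and $(c\tau_i-s\sigma_i)_i$ are eigenvectors of $\mathbf T$, with eigenvalues $1$, $1/2$, $\varepsilon$ and $0$. A non-zero vector with sum zero that is supported on the class of $i$ is an eigenvector with eigenvalue $-\kappa_{ii}/(4(m-1))$, which is less than $\varepsilon$ in absolute value. Together these vectors span $\mathbb R^n$. Thus $\mu_1=1/2$ and $\mu_2=\varepsilon$, and we may take $\mathbf x_1=\mathbf y$.

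The partition $V_1=\{\sigma=1\}$, $V_2=\{\sigma=-1\}$ has $2$-variance $s^2$. Each of the four values of $\mathbf y$ carries volume $1/4$, so in an optimal partition each value lies within $2s\le2/5$ of a center. The positive values are at distance at least $2(c-s)>3/2$ from the negative ones. So one center is strictly nearer to both positive values, and the other to both negative values. This forces the optimal partition to be $(V_1,V_2)$.

Averaging $\kappa_{ij}$ over $V_1\times V_2$ gives $\rho(V_1,V_2)=1-c^2/2$. Let $X$ be the class $(1,-1)$ and $Y$ the class $(-1,1)$. On $X\times Y$ we have $\kappa_{ij}=1-(c-s)^2/2+\varepsilon$. Since $c-s/2\ge4/5$,
$$
\Delta=\frac{cs-s^2/2+\varepsilon}{16}\ge\frac{s+\varepsilon}{20}=\frac{s+\varepsilon}{10}\sqrt{\operatorname{Vol}(V_1)\operatorname{Vol}(V_2)} .\qquad\square
$$

## 5 Summary

The volume regularity of spectral clusters follows from the estimate (2) and the identity (3). The resulting constant $\sqrt{s^2+\varepsilon^2}$ has no further dependence on the number of clusters, their sizes or the degrees, and it has the correct order. The theorem holds for every partition. It therefore applies to the actual output of a weighted $k$-means algorithm, with $s^2$ the objective value reached, whether or not that value is the global minimum.
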